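# Go Narrow at Any Depth: Depth-Free Guarantees for Deep Thin Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep thin network can be initialized by imitating a trained wide network one layer at a time. For mean field networks with bounded weights, Zhou et al. (2020) bounded the resulting discrepancy by $O_p(\ell_B n/\sqrt m)$. Here $n$ is the depth, $m$ is the thin width, and $\ell_B$ bounds the Lipschitz constants of the tails of the wide network. We show that the factor $n$ can be removed for smooth activations. There is a thin network of the same depth, with bounded weights, whose discrepancy is $O(\ell_B/\sqrt m)$, uniformly in the depth, the dimension, the wide width and the data distribution. The exponent of $m$ is strictly better for the sigmoid. For entire activations the bound becomes $O(\ell_B/m)$, which is in general optimal for methods that select neurons. With only the two bounded derivatives assumed by Zhou et al., we gain a power of $m$ in the depth term, and we also obtain a depth-free polynomial rate. The proofs rest on one observation: layers with bounded weights force the hidden representation to become low dimensional, even when they do not contract.

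## 1. Introduction

Wide networks are comparatively easy to train, while thin networks are cheap to run. The "go wide, then narrow" method (WIN) of Zhou et al. (2020) trains a wide teacher and transfers it to a thin student layer by layer. Its guarantee is proved by subsampling. Keeping $m$ random neurons costs $m^{-1/2}$ in each layer, and the $n$ costs are added. To certify a discrepancy of $\varepsilon\ell_B$, one therefore needs width of order $n^2/\varepsilon^2$. Such a student is much wider than it is deep.

Later work gives faster rates or milder dependence on depth. Those bounds depend on the particular teacher and dataset (Ye et al., 2020b), on the input dimension (Wang et al., 2026), or on the product of the layers' operator norms (Shamir, 2026). None of these quantities appears in the WIN bound.

In this paper we remove the depth without introducing any of them. The table lists widths that suffice for discrepancy $\varepsilon\ell_B$. The exponents $c,C>0$ and the omitted factors depend only on the activation and on the bound for the weights and inputs.

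| Bounded activation | Sufficient width | Result |
|---|---|---|
| two bounded derivatives | $n^2\varepsilon^{-2}$ | Zhou et al. (2020) |
| two bounded derivatives | $\min\{\varepsilon^{-2}+(n/\varepsilon)^{2-c},\ \varepsilon^{-C}\}$ | Theorems 3.4, 3.5(a) |
| every derivative bounded | $\varepsilon^{-2}$ | Theorem 3.5(b) |
| also real analytic (sigmoid, tanh) | $\varepsilon^{-2+c}$ | Theorem 3.5(b) |
| also entire (erf, sine) | $\varepsilon^{-1}$ | Theorem 3.5(b) |

The reason is geometric. A mean field layer with bounded weights can stretch only a bounded number of directions. After a few layers, the hidden states are therefore close to a set of bounded dimension, whatever the input dimension was. On that set, smooth neurons are nearly linearly dependent. The first layers may be hard to compress, but the later ones become geometrically easier.

Section 2 gives a layerwise algorithm that exploits this. Section 3 states the results, Section 4 discusses related work, and Section 5 concludes. All proofs are in the Appendix.

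## 2. Algorithm

A *layer* of width $M$ is a map
$$
G(z)=\frac1M\sum_{j=1}^M a_j\,\sigma(\langle w_j,z\rangle+b_j)=A\,g(z).
$$
Here $A$ has columns $a_j/\sqrt M$, and the *feature map* $g$ has coordinates $\sigma(\langle w_j,z\rangle+b_j)/\sqrt M$. The layer is *$R$-bounded* if $\|a_j\|,\|w_j\|,|b_j|\le R$ for all $j$. Vector norms are Euclidean, and $P^\perp=I-P$ for an orthogonal projection $P$.

Let $B=B_n\circ\cdots\circ B_1$ be the trained wide network, and let $\mu$ be the distribution of the inputs. We replace the uniform subsampling that initializes the narrow learning stage of WIN.

Suppose that the thin layers $S_1,\dots,S_{k-1}$ have been built, and let $h_{k-1}$ be their composition, with $h_0$ the identity. Write $B_k=A_0g$ and $f=g\circ h_{k-1}$. Let $P_N$ project onto the top $N$ eigenvectors of $\mathbb E_\mu[ff^\top]$, with $P_N=I$ for $N\ge M$. Define
$$
\tau_N=\|P_N^\perp f\|_{L^2(\mu)}=\min_{\operatorname{rank}P\le N}\|P^\perp f\|_{L^2(\mu)}. \tag{1}
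$$

We sample neurons in rounds. Each round corrects the error that the previous round made on the leading eigenvectors.

> **Algorithm 1: Narrow learning with correction rounds**
>
> **Input:** wide network $B$, distribution $\mu$, width $m\ge2$, parameter $\theta\in(0,1/2]$.
>
> For $k=1,\dots,n$, form $A_0$ and $f$ as above, and run steps 1–4 for $r=1,\dots,\lfloor\log_2m\rfloor$.
>
> 1. Put $m_r=\lfloor2^{-r}m\rfloor$, $N_r=\lfloor\theta^2m_r/8\rfloor$ and $A=A_{r-1}$. If $A=0$, end the rounds.
> 2. Draw $j_1,\dots,j_{m_r}$ independently with probabilities $\pi_j$, and form $\hat A_r$, where
> $$\pi_j=\frac{\|Ae_j\|^2}{2\|A\|_F^2}+\frac1{2M},\qquad \hat A_r=\frac1{m_r}\sum_{i=1}^{m_r}\frac{Ae_{j_i}e_{j_i}^\top}{\pi_{j_i}}.$$
> 3. Put $A_r=(A-\hat A_r)P_{N_r}$.
> 4. Repeat steps 2–3 until
> $$\|A_r\|_F\le\theta\|A\|_F\quad\text{and}\quad\|(A-\hat A_r)P_{N_r}^\perp f\|_{L^2(\mu)}\le\sqrt{8/m_r}\,\|A\|_F\,\tau_{N_r}.$$
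>
> After the rounds, set $S_k=\big(\sum_r\hat A_r\big)g$.

Each draw is accepted with probability at least $1/2$ (Lemma B.1). On a finite dataset, a layer thus costs one eigendecomposition and an expected $O(\log m)$ draws. The student keeps the input weights and biases of the selected neurons. Only their output weights change.

## 3. Theoretical Analysis

We first show that $\tau_N$ decays quickly in deep layers. This gives a guarantee for Algorithm 1, and we then remove the depth altogether.

### 3.1 Assumptions and Theoretical Results

We use the mean field model of Zhou et al. (2020). We read their neuron $\theta_1^\top\sigma_+(z^\top\theta_0)$ as having one input vector and one output vector, and we allow a bias. Inputs and hidden states lie in $\mathbb R^d$, and the output is a scalar. Put
$$
\mathbb D[S,B]=\|S-B\|_{L^2(\mu)},\qquad T_k=B_n\circ\cdots\circ B_{k+1},\qquad \ell_B=\max_{1\le k\le n}\|T_k\|_{\rm Lip}.
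$$
As in their analysis, $T_n$ is the identity, so $\ell_B\ge1$.

**Assumption 3.1.** For some $R\ge1$, the layers of $B$ are $R$-bounded and $\mu$ is supported on $\mathcal X=\{x:\|x\|\le R\}$.

**Assumption 3.2.** The activation $\sigma$ is nonconstant and $p$ times differentiable, with $p\ge2$. The numbers $L_i=\sup|\sigma^{(i)}|$ are finite for $0\le i\le p$.

With $p=2$, these are the boundedness hypotheses behind the bound $O_p(\ell_Bn/\sqrt m)$. We assume nothing about how $B$ was trained. Define
$$
K=\max\{1,16R^2L_1\},\qquad D=2\lceil4K\rceil\,\lceil\log_2(33K)\rceil,\qquad \gamma=\frac p{D+1}.
$$
Note that $D$ does not depend on $p$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\sigma$, $p$ and $R$. **They do not depend on $n$, $d$, $m$, $M$, $\mu$ or $\ell_B$.**

**Deep features are nearly low rank.** The next result needs no control of the Lipschitz constant of the composition.

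**Proposition 3.3 (Spectral decay).** *Under Assumptions 3.1 and 3.2, let $h_k$ be any composition of $k\ge0$ layers that are $4R$-bounded. Let $g$ be the feature map of an $R$-bounded layer. Then $f=g\circ h_k$ satisfies*
$$
\tau_N\le C\big((N+1)^{-\gamma}+2^{-k}\big)\qquad\text{for all }N\ge0 .
$$

**Bounds for layerwise imitation.**

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, Algorithm 1 with $\theta=2^{-\gamma-2}$ returns, with probability one, a network $S$ of depth $n$ and width $m$ with $4R$-bounded layers such that*
$$
\mathbb D[S,B]\le C\ell_B\Big(\frac1{m^{\alpha}}+\frac n{m^{1/2+\gamma}}\Big).
$$
*One can always take $\alpha=1/2$. If $\sigma$ is real analytic, one can take some $\alpha=\alpha(\sigma,R)\in(1/2,1]$. If $\sigma$ extends to an entire function, one can take $\alpha=1$.*

Already for $p=2$, the factor $n$ of Zhou et al. is replaced by $1+nm^{-\gamma}$. If every derivative of $\sigma$ is bounded, $\gamma$ can be as large as we wish. Any depth polynomial in the width then costs only a constant factor.

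**Removing the depth.** For still larger $n$, the student has enough layers to tabulate the tail of the teacher on the low-dimensional set of hidden states. Together, the two regimes cover every depth.

**Theorem 3.5 (Main Result).** *Under Assumptions 3.1 and 3.2, for all $n,m\ge1$ there is a network $S$ of depth $n$ and width $m$, with $C$-bounded layers and hidden states in $\mathbb R^{\max\{d,\,12D+3\}}$, such that the following hold.*

*(a) For every $p\ge2$,*
$$
\mathbb D[S,B]\le C\ell_B\,m^{-1/(36D+51)} .
$$

*(b) If $p\ge(D+1)(6D+2)$, and in particular if every derivative of $\sigma$ is bounded, then*
$$
\mathbb D[S,B]\le\frac{C\ell_B}{m^{\alpha}}\le\frac{C\ell_B}{\sqrt m},
$$
*with $\alpha$ as in Theorem 3.4.*

In part (b), the student is the output of Algorithm 1 when $m$ exceeds a constant and $n<m^{6D+1}$. For larger $n$, only its first $O(\log m)$ layers imitate the teacher. The others come from an explicit construction that uses biases and $12D+3$ hidden coordinates. That construction is an existence proof, and we do not propose it as a training method.

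In both cases the first layer selects its neurons from the teacher. For such students, the rate $1/m$ cannot be improved.

**Proposition 3.6 (Lower bound).** *Let $\sigma=\sin$, $m\ge1$ and $1\le n\le m^2$. There are $B$ and $\mu$ satisfying Assumption 3.1, with $R=\ell_B=1$, for which the following holds. Every function $S$ that depends on $x$ only through $m$ of the first-layer projections $\langle w_j,x\rangle$ of $B$ has*
$$
\mathbb D[S,B]\ge\frac1{4m}.
$$

## 4. Related Work

The model, the constant $\ell_B$, and the telescoping argument that adds the errors of the layers are from Zhou et al. (2020). Ye et al. (2020a; 2020b) obtained faster rates by greedy selection, including an exponential rate for deep networks. Their constants depend on the teacher and the dataset. Proposition 3.6 shows that no such exponential rate holds uniformly over the class considered here.

Wang et al. (2026) compress a fixed analytic teacher to width $O((\log(n/\varepsilon))^{d_{\rm in}})$ in the uniform norm, under a condition on radii of holomorphy. Here $d_{\rm in}$ is an effective input dimension, treated as a constant. In that regime their dependence on $\varepsilon$ is better than ours. Our bounds are uniform in the dimension and the depth, and we derive the low-dimensional structure from the weight bounds.

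Shamir (2026) compresses networks with bounded Frobenius norms to width of order $\varepsilon^{-2}\log n$, for general Lipschitz activations. His error is measured relative to the product of all operator norms, which can be exponentially larger than $\ell_B$. His one-layer estimator combines importance sampling with a correction on a leading subspace, as Algorithm 1 does.

Sampling errors governed by covariance eigenvalues appear in Bach (2017) and in the spectral pruning of Suzuki et al. (2020). The use of compactness to beat the Monte Carlo rate goes back to Makovoz (1996). Our rounds adapt multilevel Monte Carlo approximation (see Krieg, 2019), and we claim no novelty for the principle behind Lemma B.1. The new ingredient is that the required spectral decay holds automatically in deep layers.

To prove this we borrow from the theory of dissipative dynamical systems. Lemma A.1 is a squeezing argument in the manner of Ladyzhenskaya (1982). Recovering a state from the history of a few coordinates is the idea of determining modes (Foias and Prodi, 1967). The random code in Appendix C is a single-scale form of the embedding theorem of Hunt and Kaloshin (1999).

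Tensor expansions of analytic ridge functions were used by Shalev-Shwartz et al. (2011) and, for coresets, by Karnin and Liberty (2019). Simulating registers and squares by a smooth activation follows Kidger and Lyons (2020). We need a quantitative version with bounded weights.

## 5. Conclusion

For smooth activations and bounded weights, the width needed to reproduce a wide mean field network to accuracy $\varepsilon\ell_B$ depends on neither its depth nor its dimension. Layerwise imitation attains this width at every polynomial depth.

Our constants grow very quickly with $R$, so the results describe rates and do not predict practical widths. They do not cover residual connections or the effect of fine-tuning. We leave open whether the depth-free rate $m^{-1/2}$ holds with only two bounded derivatives, and what the best exponent is for the sigmoid.

# Appendix

Put $\rho=\max\{R,4RL_0\}$. Inputs, and outputs of $4R$-bounded layers, have norm at most $\rho$. We often use the fact that the $(s+1)$-th singular value of an operator $A$ is at most $\|A\|_F/\sqrt{s+1}$.

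## A. Proof of Proposition 3.3

Let $G_1,G_2,\dots$ be $4R$-bounded layers. Put $h_i=G_i\circ\cdots\circ G_1$ and $Z_i=h_i(\mathcal X)$.

**Lemma A.1.**

*(i) A $4R$-bounded layer $G$ is $K$-Lipschitz. For each integer $s\ge1$, there is an orthogonal projection $P$ of rank at most $s$ such that $P^\perp G$ is $(K/\sqrt s)$-Lipschitz.*

*(ii) For integers $0\le u\le k$, the set $Z_k$ is a union of at most $2^{Du}$ sets of diameter at most $2\rho\,2^{-u}$.*

*Proof.* Write $G=Ag$, and let $W$ have rows $w_j^\top/\sqrt M$. Then $\|A\|_F,\|W\|_F\le4R$ and
$$
\|g(z)-g(z')\|\le L_1\|W(z-z')\|.
$$
Let $P$ project onto the top $s$ left singular vectors of $A$. Then $\|P^\perp A\|_{\rm op}\le4R/\sqrt s$, and (i) follows.

For (ii), take $s=\lceil4K\rceil$, and let $P'$ project onto the top $s$ right singular vectors of $W$. Since $\|Wv\|\le4R\|P'v\|+4R\|v\|/\sqrt s$, we have
$$
\|G(z)-G(z')\|\le\|P(G(z)-G(z'))\|+K\|P'(z-z')\|+\tfrac14\|z-z'\|. \tag{2}
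$$

Let $Y$ have diameter at most $\delta$. The map $z\mapsto(PG(z),KP'z)$ sends $Y$ into a ball of radius $\sqrt2K\delta$ in a space of dimension at most $2s$. By the volume bound, this ball is covered by at most $(1+32K)^{2s}\le2^D$ balls of radius $\delta/(8\sqrt2)$.

On the preimage in $Y$ of one small ball, the first two terms of (2) sum to at most $\delta/4$. Hence $G(Y)$ is a union of at most $2^D$ sets of diameter at most $\delta/2$. Apply this $u$ times, starting from $Z_{k-u}$, which has diameter at most $2\rho$. ∎

*Proof of Proposition 3.3.* Put $t=2p^2$. If $k<t$, the claim follows from $\tau_N\le L_0$. Otherwise fix an integer $0\le u\le k-t$, and put $s=\lceil2^{u/p}\rceil$.

**Step 1: few coordinates determine the state.** For $k-t<i\le k$, let $P^{(i)}$ be the projection of Lemma A.1(i) for $G_i$ and this $s$. The vector
$$
y(x)=\big(P^{(i)}h_i(x)\big)_{k-t<i\le k}
$$
lies in a Euclidean space of dimension at most $ts$. On that space define
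$$
\Phi_{k-t}(y)=0,\qquad \Phi_i(y)=y_i+(P^{(i)})^\perp G_i(\Phi_{i-1}(y)).
$$
Then
$$
h_i(x)-\Phi_i(y(x))=(P^{(i)})^\perp\big[G_i(h_{i-1}(x))-G_i(\Phi_{i-1}(y(x)))\big].
$$
Iterating Lemma A.1(i) gives
$$
\|h_k(x)-\Phi_k(y(x))\|\le\rho K^ts^{-t/2}\le C2^{-pu}.
$$
Since $g$ is $RL_1$-Lipschitz, the map $F=g\circ\Phi_k$ satisfies
$$
\|f(x)-F(y(x))\|\le C2^{-pu}\qquad(x\in\mathcal X). \tag{3}
$$

**Step 2: local Taylor expansion.** For $1\le j\le p$, the $j$-th derivatives of $G_i$ and $g$ have multilinear operator norms at most $L_j(4R)^{j+1}$ and $L_jR^j$, respectively. The map $F$ is built from $t+1$ such maps and from orthogonal projections. By the chain rule, its $p$-th derivative has operator norm at most $C$ everywhere, independently of $s$ and $d$.

The vector $y(x)$ is a $\sqrt tK^t$-Lipschitz function of $h_{k-t}(x)$. Lemma A.1(ii), applied to $Z_{k-t}$, therefore splits $y(\mathcal X)$ into at most $2^{Du}$ cells of diameter at most $C2^{-u}$.

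On each cell, replace $F$ by its Taylor polynomial of degree $p-1$ at a point of the cell. The error is at most $C2^{-pu}$. Each polynomial has at most $(ts+1)^{p-1}\le C2^u$ coefficients, which are vectors in $\mathbb R^M$. Let $V$ be the span of the coefficients from all cells. With (3), we obtain a constant $C_1$ such that
$$
\dim V\le C_12^{(D+1)u},\qquad \sup_{x\in\mathcal X}\operatorname{dist}(f(x),V)\le C2^{-pu}.
$$

**Step 3: choice of $u$.** If $N<C_1$, use $\tau_N\le L_0$. Otherwise take the largest $u\le k-t$ with $C_12^{(D+1)u}\le N$. By (1), $\tau_N\le C2^{-pu}$. If $u=k-t$, this is at most $C2^{-k}$. If $u<k-t$, then $C_12^{(D+1)(u+1)}>N$, and it is at most $C(N+1)^{-\gamma}$. ∎

## B. Proof of Theorem 3.4

Now $h_k=S_k\circ\cdots\circ S_1$. Let
$$
\delta_k=\|(S_k-B_k)\circ h_{k-1}\|_{L^2(\mu)}.
$$

**Lemma B.1.** *In Algorithm 1, each draw is accepted with probability at least $1/2$, and $S_k$ is a $4R$-bounded layer of width $m$. Suppose that $\theta=2^{-\gamma-2}$ and*
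$$
\tau_N\le\sum_i\lambda_i(N+1)^{-\beta_i}\quad\text{for all }N\ge0,
$$
*where $\lambda_i\ge0$ and $0\le\beta_i\le\gamma+1$. Then*
$$
\delta_k\le Cm^{-1/2}\sum_i\lambda_im^{-\beta_i}.
$$

*Proof.* **Acceptance.** A fresh draw $\hat A_r$ is unbiased for $A$. For every fixed vector $v$,
$$
\mathbb E\|(A-\hat A_r)v\|^2\le\frac1{m_r}\sum_j\frac{\|Ae_j\|^2v_j^2}{\pi_j}\le\frac{2\|A\|_F^2\|v\|^2}{m_r}.
$$
Summing over an orthonormal basis of the range of $P_{N_r}$ gives
$$
\mathbb E\|A_r\|_F^2\le\frac{2N_r}{m_r}\|A\|_F^2\le\frac{\theta^2}4\|A\|_F^2 .
$$
Taking $v=P_{N_r}^\perp f(x)$ and integrating over $x$ gives
$$
\mathbb E\|(A-\hat A_r)P_{N_r}^\perp f\|_{L^2(\mu)}^2\le\frac{2\|A\|_F^2\tau_{N_r}^2}{m_r}.
$$
By Markov's inequality, each test in step 4 fails with probability at most $1/4$. The accepted draws satisfy $\|A_r\|_F\le\theta^rR$.

**Weights.** At most $\sum_rm_r\le m$ neurons are drawn, counted with repetition. We add neurons with zero output weight to reach $m$. By the AM–GM inequality, $\pi_j\ge\|Ae_j\|/(\sqrt M\|A\|_F)$. In the normalization $1/m$, a neuron drawn in round $r$ therefore has an output weight of norm
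$$
\frac m{m_r}\cdot\frac{\|Ae_j\|}{\pi_j\sqrt M}\le2^{r+1}\theta^{r-1}R\le4R .
$$

**Error.** In the last round $m_r=1$, so $N_r=0$ and $A_r=0$. The final matrix $A_r$ is also zero if the rounds end early. Telescoping gives
$$
A_0-\sum_r\hat A_r=\sum_r(A_{r-1}-\hat A_r)P_{N_r}^\perp .
$$
Hence
$$
\delta_k\le\sqrt8R\sum_r\theta^{r-1}m_r^{-1/2}\tau_{N_r}.
$$
We have $m_r\ge2^{-r-1}m$ and $N_r+1\ge\theta^22^{-r-4}m$. Thus
$$
\tau_{N_r}\le C2^{(\gamma+1)r}\sum_i\lambda_im^{-\beta_i}.
$$
The $r$-th term in the bound for $\delta_k$ is then at most $C2^{-r/2}m^{-1/2}\sum_i\lambda_im^{-\beta_i}$. Sum over $r$. ∎

*Proof of Theorem 3.4.* The thin layers are $4R$-bounded, so Proposition 3.3 applies to $h_{k-1}$. With Lemma B.1, it gives
$$
\delta_k\le Cm^{-1/2}\big(m^{-\gamma}+2^{-k}\big). \tag{4}
$$
Write $T_0=B$. Then
$$
T_i\circ h_i-T_{i-1}\circ h_{i-1}=T_i\circ S_i\circ h_{i-1}-T_i\circ B_i\circ h_{i-1},
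$$
which has $L^2(\mu)$ norm at most $\ell_B\delta_i$. We claim that for every $k\le n$,
$$
\|T_k\circ h_k-B\|_{L^2(\mu)}\le\ell_B\sum_{i\le k}\delta_i\le C\ell_B\big(m^{-\alpha}+k\,m^{-1/2-\gamma}\big). \tag{5}
$$
The theorem is the case $k=n$.

For $\alpha=1/2$, (5) follows from (4). For larger $\alpha$, note that the terms $m^{-1/2}2^{-i}$ with $i>\log_2m$ sum to $O(m^{-3/2})$. It therefore suffices to prove
$$
\sum_{i\le\min\{n,\log_2m\}}\delta_i\le Cm^{-\alpha}. \tag{6}
$$

**A factorization.** Let $\varphi$ be entire and real on $\mathbb R$, with $|\varphi|\le\Lambda$ on the complex disc of radius $R+4R\rho$ about $0$. By Cauchy's estimate, its Taylor coefficients at any $b\in[-R,R]$ satisfy $|c_l(b)|\le\Lambda(4R\rho)^{-l}$. In the Hilbert space $\bigoplus_{l\ge0}(\mathbb R^d)^{\otimes l}$, put
$$
\psi(z)=\Big(\big(\tfrac{z}{2\rho}\big)^{\otimes l}\Big)_l,\qquad \xi_j=\big(c_l(b_j)(2\rho w_j)^{\otimes l}\big)_l .
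$$
For $\|z\|\le\rho$ we have
$$
\varphi(\langle w_j,z\rangle+b_j)=\langle\xi_j,\psi(z)\rangle,\qquad\|\xi_j\|\le2\Lambda,\qquad\|\psi(z)\|\le2.
$$
On this ball, the $l$-th component of $\psi$ is $(l2^{-l}/\rho)$-Lipschitz, so $\psi$ is $C$-Lipschitz.

The feature map with $\varphi$ in place of $\sigma$ is thus $\Xi\psi(z)$, where $\Xi$ has rows $\xi_j/\sqrt M$ and $\|\Xi\|_F\le2\Lambda$. For every $s\ge0$, some projection $P$ of rank at most $s$ satisfies
$$
\|P^\perp\Xi\|_{\rm op}\le2\Lambda/\sqrt{s+1}. \tag{7}
$$

**Entire activations.** Take $\varphi=\sigma$ and consider layer $i$. For $N\ge2$, let $s=\lfloor N/2\rfloor$, and let $u\le i-1$ be the largest integer with $2^{Du}\le s$. Choose a point $\bar z$ in each cell of $Z_{i-1}$ given by Lemma A.1(ii).

The vectors $\Xi\psi(\bar z)$ and the range of $P$ span a space of dimension at most $N$. By (7) and the Lipschitz bound on $\psi$, every $f(x)$ is within $C2^{-u}/\sqrt s$ of this space. Hence
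$$
\tau_N\le C(N+1)^{-1/2}\big((N+1)^{-1/D}+2^{-i}\big),
$$
and this bound is trivial for $N<2$. Lemma B.1 gives $\delta_i\le Cm^{-1}(m^{-1/D}+2^{-i})$. This proves (6) with $\alpha=1$.

**Real analytic activations.** We use two classical results of Bernstein.

- A function analytic near a compact interval has polynomial approximants of degree $l$ with uniform error at most $Ce^{-cl}$ on the interval.
- A polynomial of degree $l$ that is bounded by $1$ on a fixed interval is bounded by $e^{Cl}$ on any fixed complex disc.

Apply them to $\sigma$ on $[-R-R\rho,R+R\rho]$, and let $\varphi$ be the approximant. By (7),
$$
\tau_N\le Ce^{Cl}(N+1)^{-1/2}+Ce^{-cl}.
$$
Take $l$ to be the integer part of a small multiple of $\log(N+1)$. Then $\tau_N\le C(N+1)^{-c'}$ for some $c'=c'(\sigma,R)\in(0,1/2]$. Lemma B.1 gives $\delta_i\le Cm^{-1/2-c'}$. This proves (6) with $\alpha=(1+c')/2$. ∎

## C. Proof of Theorem 3.5

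The following lemma replaces an arbitrarily deep tail by a table of polynomial size.

**Lemma C.1.** *There is $\varepsilon_0=\varepsilon_0(\sigma,p,R)>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $k=\lceil6\log_2(1/\varepsilon)\rceil$, and let $Z_k$ be the image of $\mathcal X$ under $k$ layers that are $4R$-bounded. Let $T:Z_k\to[-RL_0,RL_0]$ be $\ell$-Lipschitz, with $\ell\ge1$. Suppose that $n\ge\varepsilon^{-6D-1}$ and*
$$
m\ge\varepsilon^{-1}\ \text{ if }p\ge3,\qquad m\ge\varepsilon^{-(36D+51)}\ \text{ if }p=2 .
$$
*Then there are $C$-bounded layers $S_{k+1},\dots,S_n$ of width $m$, with hidden states in $\mathbb R^{12D+3}$, such that*
$$
\sup_{z\in Z_k}|S_n\circ\cdots\circ S_{k+1}(z)-T(z)|\le C\ell\varepsilon .
$$

*Proof.* All estimates below are for sufficiently small $\varepsilon_0$. By Lemma A.1(ii), $Z_k$ is a union of $Q\le2^D\varepsilon^{-6D}$ cells of diameter at most $2\rho\varepsilon^6$. Choose a point $z_j$ in the $j$-th cell. Put
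$$
q=12D+1,\qquad \nu=\lceil9\log_2(1/\varepsilon)\rceil,\qquad J=\lceil(12D+17)\log_2(1/\varepsilon)\rceil,\qquad\kappa=2^{-J}.
$$

**Step 1: a short linear code.** We find $\omega_1,\dots,\omega_q$ of norm at most $1$ such that $\Pi z=(\langle\omega_l,z\rangle)_{l\le q}$ satisfies
$$
\|z_i-z_j\|\ge\varepsilon\quad\Longrightarrow\quad\|\Pi z_i-\Pi z_j\|_\infty\ge\varepsilon^4. \tag{8}
$$

Apply Lemma A.1(i) to the $k$-th layer with $s=\lceil(4K\rho/\varepsilon)^2\rceil$. It gives $\|P^\perp(z_i-z_j)\|\le\varepsilon/2$ for all $i,j$. Draw the $\omega_l$ independently from the range of $P$, with coordinates in an orthonormal basis that are independent and uniform on $[-s^{-1/2},s^{-1/2}]$.

If $\|z_i-z_j\|\ge\varepsilon$, some coordinate of $P(z_i-z_j)$ has modulus at least $\varepsilon/(2\sqrt s)$. Then $\langle\omega_l,z_i-z_j\rangle$ has density at most $s/\varepsilon$. Its modulus is below $\varepsilon^4$ with probability at most $2s\varepsilon^3\le C\varepsilon$. So (8) fails with probability at most $Q^2(C\varepsilon)^q=O(\varepsilon)<1$.

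**Step 2: copying, amplifying and squaring.** Choose $b_0$ with $\sigma'(b_0)\ne0$, and define
$$
\iota(t)=\frac{\sigma(b_0+t)-\sigma(b_0)}{\sigma'(b_0)},\qquad\Psi_l(t)=(2\iota)^{\circ l}(2^{-l}t),
$$
where $\circ l$ denotes $l$-fold iteration. Then $\iota(t)=t(1+O(|t|))$ and $\iota'(t)=1+O(|t|)$. There is a constant $c_1\in(0,1]$ such that, uniformly in $l\ge1$,
$$
\Psi_l(t)=t+O(t^2)\quad\text{and}\quad\tfrac12\le\Psi_l'(t)\le2\qquad\text{if }|t|\le c_1, \tag{9}
$$
$$
\iota^{\circ l}(t)=t+O(lt^2)\qquad\text{if }l|t|\le c_1. \tag{10}
$$

To see (9), let $t_i=(2\iota)^{\circ i}(2^{-l}t)$. Then
$$
t_i=2^{i-l}t\prod_{j<i}(1+O(|t_j|)).
$$
For small $c_1$, induction gives $|t_i|\le2^{i-l+1}|t|$ for $i\le l$, so $\sum_{j<l}|t_j|\le2|t|$. Therefore $\Psi_l'(t)=\prod_{j<l}\iota'(t_j)=1+O(|t|)$, and $\Psi_l(0)=0$. The same induction, with iterates bounded by $2|t|$, gives (10).

We also need an approximate square. Since $\sigma$ is bounded and nonconstant, it is not affine.

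- If $p\ge3$, let $\tilde\sigma(t)=\sigma(b_1+t)$, where $\sigma''(b_1)\ne0$. Put $\chi=0$.
- If $p=2$, let $\tilde\sigma(t)=\int_{b_1}^{b_2}\sigma(b+t)\,db$, where $\sigma'(b_1)\ne\sigma'(b_2)$. Put $\chi=1/m$.

In both cases $\tilde\sigma$ has a bounded third derivative and $\tilde\sigma''(0)\ne0$. Define
$$
\operatorname{sq}(t)=\frac{\tilde\sigma(t)+\tilde\sigma(-t)-2\tilde\sigma(0)}{\tilde\sigma''(0)},
$$
except that for $p=2$ we replace each integral in the numerator by a Riemann sum with $\lfloor m/(12q)\rfloor$ equally spaced nodes. Since $\sigma$ is Lipschitz,
$$
\operatorname{sq}(t)=t^2+O(|t|^3+\chi). \tag{11}
$$

**Step 3: a program for the table.** Put $C_*=8RL_0/c_1$. By (9), there are values $v_j\in[-c_1/4,c_1/4]$ with $C_*\Psi_J(v_j)=T(z_j)$. They satisfy $|v_i-v_j|\le C\ell\|z_i-z_j\|$.

The program has $q+2$ real registers: a vector $y\in\mathbb R^q$ and scalars $\beta,H$. On input $z\in Z_k$, it starts from $y=\Pi z$ and $\beta=H=0$. For $j=1,\dots,Q$ it performs
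$$
\beta\leftarrow1-\frac{\|y-\Pi z_j\|^2}{4q\rho^2};\qquad\beta\leftarrow\beta^2\ \ (\nu\text{ times});\qquad H\leftarrow(1-\beta)H+\beta v_j .
$$
There are $I=Q(\nu+2)$ instructions. Throughout, $\|y\|_\infty\le\rho$, $\beta\in[0,1]$ and $|H|\le c_1/4$.

Let $\beta_j$ be the value of $\beta$ used in the $j$-th update of $H$, and suppose that $z$ lies in cell $i$. Then
$$
\beta_i\ge1-2^\nu\varepsilon^{12}\ge1-2\varepsilon^3.
$$
If $\|z_j-z_i\|\ge\varepsilon$, then (8) gives $\|y-\Pi z_j\|\ge\varepsilon^4/2$, and so
$$
\beta_j\le\exp(-c\,2^\nu\varepsilon^8)\le e^{-c/\varepsilon}.
$$

The final $H$ is a convex combination of $0,v_1,\dots,v_Q$. The weight of $0$ is at most $1-\beta_i$, and the weight of $v_j$ is at most $\beta_j$. Hence
$$
|H-v_i|\le C\ell\varepsilon+2\varepsilon^3+Qe^{-c/\varepsilon}\le C\ell\varepsilon. \tag{12}
$$

**Step 4: simulating one instruction.** The network stores a register vector $u$ as the hidden state $\zeta=\kappa u$. Suppose that $\|u\|_\infty\le2\rho$. Each instruction replaces one register by
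$$
u'=\eta_0+\lambda_0(u)+\sum_{l=1}^q\eta_l\lambda_l(u)^2,
$$
where the scalars $\eta_l$ and the linear forms $\lambda_l$ have norm $O(1)$. For the update of $H$, use $4\beta H=(\beta+H)^2-(\beta-H)^2$.

One layer writes into that register
$$
\kappa^2\eta_0+\iota(\kappa\lambda_0(\zeta))+\sum_{l=1}^q\eta_l\operatorname{sq}(\lambda_l(\zeta))=\kappa^2u'+O(\kappa^3+\chi),
$$
where we used (11). The next $J$ layers apply $2\iota$ to this register. All $J+1$ layers apply $\iota$ to the other registers.

The hypothesis on $m$ gives $\chi\kappa^{-2}\le4\varepsilon^{12D+17}$. Since $(2\iota)^{\circ J}(t)=\Psi_J(t/\kappa)$, estimate (9) shows that the updated register ends at $\kappa u'+O(\kappa^2+\chi/\kappa)$. By (10), the others change by $O(J\kappa^2)$. In units of $u$, the error in each register is therefore at most
$$
C(J\kappa+\chi\kappa^{-2})\le\varepsilon^{12D+16}=:\xi .
$$

**Step 5: simulating the program.** For any $l\ge1$, we can load the registers with $l$ layers that compute $\Psi_l(\kappa\langle\omega_j,z\rangle)$ for $j\le q$ and hold $\beta=H=0$. By (9), the error in units of $u$ is $O(\kappa)\le\xi$, whatever the value of $l$. We then simulate the $I$ instructions. Tildes denote simulated values.

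As long as all errors are at most $1$, Step 4 applies and the following hold.

- Each coordinate of $y$ has error at most $(I+1)\xi$.
- After $\beta$ is reset, its error is at most $CI\xi$.
- A squaring turns an error $e$ into at most $3e+\xi$. So the error of $\beta$ is always at most $C3^\nu I\xi$.
- Before the simulation error is added, an update of $H$ produces the error
$$(1-\beta)(\tilde H-H)+(\tilde\beta-\beta)(v_j-\tilde H).$$
So each table entry increases $|\tilde H-H|$ by at most $C3^\nu I\xi$, including the copying errors.

We have $3^\nu\le3\varepsilon^{-14.3}$ and $I\le C\varepsilon^{-6D}\log(1/\varepsilon)$. All errors are thus at most $C3^\nu I^2\xi\le\varepsilon$. By induction on the instructions, they never exceed $1$.

Finally, $J$ layers apply $2\iota$ to $\kappa\tilde H$, and the last of them multiplies its output by $C_*$. The result is $C_*\Psi_J(\tilde H)$, with $|\tilde H|\le c_1$. By (9) and (12),
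$$
|C_*\Psi_J(\tilde H)-T(z)|\le2C_*|\tilde H-v_i|+\ell\|z_i-z\|\le C\ell\varepsilon .
$$

**Step 6: depth, width and weights.** The total depth is $k+l+I(J+1)+J$. For $l=1$ this is $O(\varepsilon^{-6D}\log^2(1/\varepsilon))$, which is at most $n$. Choose $l$ so that it equals $n$.

A constant is produced by a neuron with $w=0$ and a fixed bias at which $\sigma$ is nonzero. Each layer above is therefore a sum of at most $C+m/4\le m/2$ terms $a\,\sigma(\langle w,\cdot\rangle+b)$. They satisfy $\|w\|,|b|\le C$ and $\sum\|a\|\le C_2$ for a constant $C_2$.

Split each nonzero term into $\lceil m\|a\|/(2C_2)\rceil$ equal parts. This gives at most $m$ terms, each with a coefficient of norm at most $2C_2/m$. After padding with zeros, the layer is a $C$-bounded layer of width $m$. ∎

*Proof of Theorem 3.5.* For (a), use Assumption 3.2 with $p=2$, and put $\varepsilon=m^{-1/(36D+51)}$. For (b), put $\varepsilon=1/m$, and note that $\gamma\ge6D+2$. In both cases,
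$$
\varepsilon^{-6D-1}\,m^{-1/2-\gamma}\le\varepsilon. \tag{13}
$$
It suffices to find a student with $\mathbb D[S,B]\le C\ell_B(m^{-\alpha}+\varepsilon)$.

If $\varepsilon>\varepsilon_0$, the zero network does this, because $|B|\le RL_0$ and $\ell_B\ge1$. Assume now that $\varepsilon\le\varepsilon_0$.

If $n<\varepsilon^{-6D-1}$, use Algorithm 1. Theorem 3.4 and (13) give the bound.

If $n\ge\varepsilon^{-6D-1}$, run Algorithm 1 for the first $k=\lceil6\log_2(1/\varepsilon)\rceil$ layers. Since $k<\varepsilon^{-6D-1}$, estimates (5) and (13) give
$$
\|T_k\circ h_k-B\|_{L^2(\mu)}\le C\ell_B(m^{-\alpha}+\varepsilon).
$$
The tail $T_k$ is $\ell_B$-Lipschitz and bounded by $RL_0$. Lemma C.1 supplies the remaining $n-k$ layers, with additional error at most $C\ell_B\varepsilon$. Padding the hidden states with zeros places them all in $\mathbb R^{\max\{d,12D+3\}}$. ∎

## D. Proof of Proposition 3.6

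Take $d=M=2m$, and let $\mu$ be uniform on $\{\pm e_1,\dots,\pm e_M\}$. Define
$$
B_1(x)=e_1\,\frac1M\sum_{j=1}^M\sin x_j,\qquad B_i(z)=e_1\sin z_1\quad(i\ge2),
$$
with the factor $e_1$ omitted in the last layer. Each later layer is an average of $M$ identical neurons. Thus $R=\ell_B=1$.

We have $B(\pm e_j)=\pm t_n$, where $t_1=\sin(1)/(2m)$ and $t_{i+1}=\sin t_i\ge t_i(1-t_1^2/6)$. Since $n\le m^2$,
$$
t_n\ge t_1\big(1-m^2t_1^2/6\big)\ge\tfrac{23}{24}\,t_1 .
$$

The function $S$ depends on at most $m$ coordinates. Hence $S(e_j)=S(-e_j)$ for at least half of the indices $j$. On each such pair, the mean squared error is at least $t_n^2$. Therefore
$$
\mathbb D[S,B]\ge\frac{t_n}{\sqrt2}\ge\frac1{4m}. \qquad ∎
$$
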